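# Subexponential Exact Inference in Label Relation Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the cost of exact inference in Hierarchy and Exclusion (HEX) graphs. For $n$ labels, junction tree width $w$ and maximum overlap $\Omega$, Deng et al. proved the bound $O(\min\{n2^w,n^22^{\Omega}\})$. We replace the second term by $n2^{o(\Omega)}$. Our bound depends only on two finer parameters: the degeneracy $d\le\Omega$ of the overlap relation, and the largest number $k\le d+1$ of pairwise overlapping labels. It is always at most $n2^{o(d)}$ and $O(n(d+1)^{2.372\lceil(k-1)/3\rceil})$, and it is $n2^{o(k)}$ when $d\le k2^{(\log k)^{1/9}}$. The main tool is a partition of the labels into chains such that every legal state meets $O(k\log(en/k))$ chains, which is optimal. It also shows that, for fixed $k$, hierarchy edges do not change the worst-case exponent of inference.

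**Keywords:** Label Relation Graphs, Exact Inference, Counting Algorithms

## 1 Introduction

A classifier with many labels should respect the logical relations among them: an oak is a tree, it is not a pine, and it may or may not be a sapling. The HEX graphs of Deng et al. [11] record such relations and turn label scores into a distribution on legal assignments. Training and prediction both need the marginals of this distribution for every example.

The algorithm of [11] has two sources of efficiency. Dynamic programming costs $O(n2^w)$ on a junction tree of width $w$. Working with lists of legal states costs $O(n^22^\Omega)$ if each label overlaps at most $\Omega$ others. Their main theorem (Theorem 4 of [11]) takes the better of the two.

The first term cannot be made subexponential under a standard complexity assumption. We show that the second can. If there are only exclusion edges, inference is weighted clique counting in the graph of overlapping pairs, and methods faster than listing are known. The difficulty is the hierarchy. A state is determined by at most $k$ most specific labels, but its weight involves all their ancestors, and an ancestor may be shared by any subset of the $k$ labels.

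We first split the computation into $n$ pieces, each with at most $6d$ labels. We then extend the heavy path decomposition of a tree to all consistent HEX graphs, which gives a short description of how ancestors are shared. We use this description twice: to remove the hierarchy altogether, and to reduce inference to sparse sums whose size is governed by $k$. Recent algorithms evaluate such sums in subexponential time.

The resulting bound, Theorem 5, is linear in the number of labels and subexponential in the overlap. The contribution is theoretical, and we make no claim of practical speed.

## 2 Related Work

HEX graphs were introduced in [11] and extended to soft relations, with approximate inference, in [13]. Consistent HEX graphs are finite event structures, whose states form median graphs [2]. The *number* of states is known to equal the number of cliques of the overlap graph (see [26]), but this correspondence does not preserve product weights.

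Exact inference is a case of weighted model counting for 2-CNF, for which Wahlström gave an $O(1.2377^n)$ algorithm [24]. The refutations of the Exponential Time Hypothesis [9, 21] count models in time $2^{O(n\log\log n/\sqrt{\log n})}$, and Gaspers [15] extended the method to sums over commutative rings. These exponents depend on the total number of labels. Our Theorem 4 uses the theorem of Gaspers as a black box. Theorems 1–3 do not depend on it.

Without a hierarchy, degeneracy orderings [8] and matrix multiplication [20] are classical tools for counting cliques, and they give the third term of Theorem 5 in that case. Chen et al. [7] apply degeneracy and subexponential counting to maximal bicliques. Widths more general than treewidth give independent set algorithms running in time $n^{O(\mathrm{width})}$ [5]. To our knowledge, no bound subexponential in the overlap was available for general HEX graphs.

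Our proofs borrow several ideas. The chain partition generalizes heavy paths [23], and it combines Dilworth's theorem in its matching form [12, 14] with exponential reweighting as in [6]. Theorem 4 uses sparsification by branching [16], nested subsampling from probabilistic polynomials [4], truncated inclusion–exclusion over violated clauses [15, Sec. 4.3], and subsets of prescribed size as variables (see [25]). The offline construction uses iterative compression [22].

## 3 Approach

### 3.1 HEX Graphs and Their Overlap

All proofs are in the supplemental material after the references. Logarithms are binary.

A HEX graph $G$ has a set $V$ of $n$ labels, an acyclic set of directed hierarchy edges, and a set of undirected exclusion edges without loops. We identify an assignment with its set of labels of value 1. A set *violates* a hierarchy edge $(u,v)$ if it contains $v$ but not $u$. It violates an exclusion edge if it contains both ends. A *state* is a set that violates no edge, and $S_G$ is the set of states.

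As in [11], we assume that $G$ is *consistent*, meaning that each label lies in some state, and we pass to its maximally dense equivalent. The hierarchy is then transitive, and descendants inherit exclusions. Two distinct labels are in exactly one of three relations: comparable, exclusive, or *overlapping*. Induced subgraphs $G[U]$ keep these properties.

We write $\alpha(v)$, $\sigma(v)$ and $o(v)$ for the ancestors of $v$, its descendants, and the labels overlapping it. A bar adds $v$ itself, and $\bar\alpha(K)=\bigcup_{v\in K}\bar\alpha(v)$. A *leaf* has no descendants. A graph is *flat* if it has no hierarchy edges. The maximum overlap is $\Omega_G=\max_v|o(v)|$.

One attribute that applies to every object already makes $\Omega_G=n-1$. The following measures are more robust.

**Definition 1.** *The degeneracy $d_G$ is the least $d$ such that every nonempty set of labels has a member overlapping at most $d$ other members. An overlap set is a set of pairwise overlapping labels. The dimension $k_G$ is the largest size of an overlap set.*

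Clearly $k_G-1\le d_G\le\Omega_G$. The next lemma is standard for event structures.

**Lemma 1.** *The map $K\mapsto\bar\alpha(K)$ is a bijection from overlap sets to states. The states of $G[U]$ are exactly the sets $D\cap U$ with $D\in S_G$. Moreover,*
$$|S_G|\le 1+n\sum_{i<k_G}\binom{d_G}{i}.\tag{1}$$

### 3.2 Inference as Polynomial Evaluation

Given scores $f_v$, put $x_v=e^{f_v}$ and $x^D=\prod_{v\in D}x_v$. The model gives a state $D$ the probability $x^D/Z_G$, where
$$Z_G(x)=\sum_{D\in S_G}x^D .$$
*Exact inference* means computing $Z_G$ and all $n$ marginals. Like Theorem 4 of [11], we count the arithmetic operations performed per example. Work that depends only on the graph is done offline and is bounded in Section 4.1.

A *circuit* is a fixed sequence of additions, subtractions and multiplications, starting from variables and constants. Its size is its length. The marginal of $v$ is $x_v(\partial Z_G/\partial x_v)/Z_G$, and a circuit of size $T$ yields one of size $O(T)$ for all its partial derivatives [3, 10]. It therefore suffices to find a small circuit for $Z_G$.

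Splitting the states according to whether they contain $v$ gives the recursion behind Algorithm 1 of [11]:
$$Z_G=Z_{G[V\setminus\bar\sigma(v)]}+x^{\bar\alpha(v)}Z_{G[\sigma(v)\cup o(v)]}.\tag{2}$$

### 3.3 Efficient Inference

**Peeling** If $v$ is a leaf, the last graph in (2) has only the labels $o(v)$. Degeneracy supplies a label with few overlaps, but that label need not be a leaf. We show that insisting on a leaf costs only a constant factor.

**Theorem 1.** *The labels can be ordered $v_1,\dots,v_n$ so that each set $O_i=o(v_i)\cap\{v_1,\dots,v_{i-1}\}$ has at most $6d_G$ elements and*
$$Z_G=1+\sum_{i=1}^n x^{\bar\alpha(v_i)}Z_{G[O_i]}.\tag{3}$$
*All the monomials $x^{\bar\alpha(v_i)}$ can be computed with $O(n(d_G+1))$ multiplications.*

We call the graphs $G[O_i]$ *pieces*. To analyze them we use the following terms. For integers $1\le k\le m$, an *$(m,k)$-graph* is a consistent, maximally dense HEX graph with at most $m$ labels and dimension at most $k$. In this context we write $\ell=\log(em/k)$.

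**Chain Partitions** A *chain* is a nonempty set of pairwise comparable labels. We list it starting from its most general label, the *head*. Every state meets a chain in an initial segment. A tree can be partitioned into chains so that each path from the root meets logarithmically many. A similar partition exists even with multiple parents and arbitrary overlaps.

**Theorem 2.** *The labels of an $(m,k)$-graph can be partitioned into chains so that every state meets at most $4k\ell$ chains. For all $k$ and $m$, this is optimal up to a constant factor.*

**Flattening** When the most specific labels of a state share ancestors, each ancestor must be counted once. We give each chain to the label that reaches deepest into it. By Theorem 2, a label has few possibilities for the set of chains it receives. We make one copy of the label for each possibility and correct the overcounting with signed weights. Applying this to blocks of labels trades size against dimension.

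**Theorem 3.** *Let $G$ be an $(m,k)$-graph and $r\ge1$ an integer. Put*
$$s=\lceil k/r\rceil,\qquad \Lambda=(14\ell)^{2k},\qquad N=(em/s)^s\Lambda .$$
*There is a flat graph $F$, with at most $N$ labels and dimension at most $r$, and there are integer polynomials $z(x)$, one per label of $F$, such that $Z_G(x)=Z_F(z(x))$. A circuit of size $O(N\Lambda)$ computes all of $z(x)$.*

For fixed $k$ and $r=k$, the number of labels grows by a polylogarithmic factor.

**Corollary 1.** *Fix $k$ and $\gamma\ge1$. Suppose flat graphs with $n$ labels and dimension at most $k$ have circuits of size $O(n^\gamma)$. Then all consistent HEX graphs with $n$ labels and dimension at most $k$ have circuits of size $n^\gamma(\log n)^{O(1)}$.*

Thus HEX inference and vertex-weighted clique counting have the same exponent in every fixed dimension.

**Subexponential Summation** If the labels are listed chain by chain, every state is a union of $O(k\ell)$ intervals. There are only $2^{O(k\ell^2)}$ such unions. Among so few candidates, short inclusion–exclusion sums suffice to cancel all the illegal ones. Define
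$$\tau(m,k)=\frac{k\,\ell^2\,(\ell+\log\log 2k)^2}{\sqrt{\log 2k}},\qquad \ell=\log(em/k).$$

**Theorem 4.** *If $G$ is an $(m,k)$-graph, then $Z_G$ has a circuit of size $2^{O(\tau(m,k))}$.*

**Full Inference Algorithm** Algorithm 1 combines the three reductions. When the junction tree algorithm of [11] has the smaller bound, we use it instead.

> **Algorithm 1** Exact inference by peeling
>
> 1. Order the labels as in Theorem 1.
> 2. Partition each piece into chains by Theorem 2.
> 3. Build a circuit for each piece, using either Theorem 4, or Theorem 3 with $r=3$ and one matrix product.
> 4. Join the circuits by (3) and differentiate the result.
> 5. For each example, evaluate this circuit and normalize.

**Theorem 5.** *There is an absolute constant $c$ with the following property. Let $G$ be a consistent HEX graph with $n$ labels, degeneracy $d$ and dimension $k$, and let $w$ be the junction tree width in Theorem 4 of [11]. Then exact inference takes*
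$$O\left(n\cdot\min\left\{2^w,\;\;2^{c\,\tau(d+1,k)},\;\;\Big(\frac{c(d+1)}{k}\Big)^{2.372\lceil (k-1)/3\rceil}\right\}\right)$$
*arithmetic operations.*

**Corollary 2.** *The cost of exact inference is at most:*

- *(a) $n2^{O(d(\log\log d)^2/\sqrt{\log d})}$ for $d\ge4$, and hence $n2^{o(\Omega_G)}$;*
- *(b) $n2^{O(k/(\log k)^{1/18})}$ if $k\ge2$ and $d\le k2^{(\log k)^{1/9}}$;*
- *(c) $O(n(d+1)^{2.372\lceil(k-1)/3\rceil})$.*

Since $|S_G|\ge2^k$, the cost in case (b) is $n|S_G|^{o(1)}$ as $k\to\infty$.

## 4 Consequences

### 4.1 Offline Cost

Steps 1–4 of Algorithm 1 do not hide a larger computation, because the inference procedure can be used to find its own chain partitions.

**Proposition 1.** *Given $G$ and $k$, a circuit attaining the second or the third term of Theorem 5 can be built in expected time $\mathrm{poly}(n)$ times that term, with error probability at most $1/n^2$.*

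### 4.2 Efficiency of Inference

Table 1 compares our cost with the state count (1), which is already smaller than the bound $O(n^22^{\Omega_G})$ of [11].

| Regime | State count bound (1) | Theorem 5 |
|---|---|---|
| $k=d+1$ | $\Theta(n2^d)$ | $n2^{o(d)}$ |
| $k-1=d\approx\log n\,(\log\log n)^{0.49}$ | superpolynomial | $n^{1+o(1)}$ |
| $d\approx k\log^{10}k$ | $n2^{\Theta(k\log\log k)}$ | $n2^{o(k)}$ |
| $k=4$ | $\Theta(nd^3)$ | $O(nd^{2.372})$ |

**Table 1.** Bounds on the number of states and on the cost of inference.

The third row shows why chain partitions are needed. In that regime, applying the model counting bounds of [9, 21] to each piece would be worse than listing its states.

### 4.3 Limits

For a flat graph, the value of $Z_G$ at $x_v=2^{n+1}$ reveals the number of independent sets of each size in the exclusion graph. Known lower bounds on total running time therefore apply.

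- Time $2^{o(w)}\mathrm{poly}(n)$, with an effective $o(w)$, would imply $\mathsf{FPT}=\mathsf{W}[1]$ [19].
- Time $2^{d^{1-\varepsilon}}\mathrm{poly}(n)$ for some $\varepsilon>0$ would refute the Satisfiability Hypothesis [18], since $d<n$.

Subtraction is also necessary. On bounded-degree expanders of exclusions, circuits without subtraction or negative constants have size exponential in $n$ [17]. No sum-product schedule of the kind used in [11] can therefore achieve Corollary 2(a).

## 5 Discussions and Conclusions

Two questions remain open. One is how far the range of Corollary 2(b) extends. Reaching $d\le k^2$ would contradict the $k\times k$ Clique Hypothesis discussed in [18]. The other is whether the cancellations in our circuits can be made numerically stable.

In summary, the overlap term of HEX inference is linear in the number of labels and subexponential in the overlap. We have used the classical matrix multiplication method for cliques. By Theorem 3, any better circuit for weighted cliques carries over to graphs with arbitrary hierarchies.

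## Supplemental Material

We repeatedly use the estimate
$$\sum_{i\le q}\binom Mi\le(eM/q_0)^q\qquad\text{for real }0<q_0\le\min\{q,M\}.\tag{4}$$
It holds because $(q_0/M)^q$ times the left side is at most $(1+q_0/M)^M\le e^q$.

### A Proof of Lemma 1

Let $K$ be an overlap set. The set $\bar\alpha(K)$ is closed under ancestors. An exclusion inside it would either be inherited by two members of $K$ or contradict consistency. So it is a state, and its most specific labels are exactly $K$. Conversely, the most specific labels of a state are pairwise incomparable and not exclusive. They form an overlap set that generates the state.

If $D\in S_G$, then $D\cap U$ violates no edge of $G[U]$. Conversely, each state of $G[U]$ equals $\bar\alpha(K)\cap U$ for an overlap set $K\subseteq U$.

Finally, order the labels so that each overlaps at most $d_G$ later ones. Counting nonempty overlap sets by their first label gives (1). ∎

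By the bijection and (4), an $(m,k)$-graph has at most $2^{k\ell}$ states. By (4) we also have $m\le2^{k\ell}$.

### B Proof of Theorem 1

Write $d=d_G$. The number $e(U)$ of overlapping pairs inside any set $U$ is at most $d|U|$.

We first find a leaf with at most $6d$ overlaps. Call a label $p$ *light* if $|o(p)|\le3d$. Light labels exist, so choose one with no light descendant. If it is a leaf, we are done.

Otherwise let $X=\sigma(p)$ and $u\in X$. A label outside $X\cup o(p)$ either lies in $\bar\alpha(p)$ or excludes $p$, so it does not overlap $u$. Thus $o(u)\subseteq X\cup o(p)$, and
$$3d|X|<\sum_{u\in X}|o(u)|\le e(X)+e(X\cup o(p))\le2d|X|+d|o(p)|.$$
It follows that $|X|<|o(p)|\le3d$. Hence every leaf in $X$ has at most $6d$ overlaps.

Call such a leaf $v_n$, delete it, and repeat. Degeneracy does not increase, so $|O_i|\le6d$ for all $i$. Each $v_i$ is a leaf of $G_i=G[\{v_1,\dots,v_i\}]$, so ancestors precede descendants. Equation (2) gives $Z_{G_i}=Z_{G_{i-1}}+x^{\bar\alpha(v_i)}Z_{G[O_i]}$, and summing gives (3).

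If $v_i$ has no ancestor, its monomial is $x_{v_i}$. Otherwise let $v_j$ be its last ancestor in the order. Any other ancestor of $v_i$ precedes $v_j$ and, by consistency, does not exclude $v_j$. It therefore lies in $\alpha(v_j)\cup O_j$. Hence
$$x^{\bar\alpha(v_i)}=x_{v_i}\cdot x^{\bar\alpha(v_j)}\cdot x^{\alpha(v_i)\cap O_j},$$
which takes at most $6d+1$ multiplications. ∎

### C Proof of Theorem 2

Form a bipartite graph with a left copy $u'$ and a right copy $u''$ of each label $u$. Join $u'$ to $v''$ whenever $u\in\alpha(v)$. Chain partitions correspond to matchings, by matching consecutive labels of each chain. The heads are the labels whose right copies are unmatched.

If $R$ is the set of heads, a state $D$ meets exactly $|D\cap R|$ chains. Define
$$\Phi(R)=\sum_{D\in S_G}2^{|D\cap R|}.$$
Start from the partition into singletons. A *move* passes to a partition whose head set has the form $R\setminus\{u\}$ or $(R\setminus\{u\})\cup\{v\}$ and whose potential is at most $(1-1/m)\Phi(R)$. Since $|S_G|\le\Phi\le2^m|S_G|$, at most $m^2$ moves can be made. Consider a partition that admits no move, with matching $M$ and head set $R$.

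Let $\mu(D)=2^{|D\cap R|}/\Phi(R)$ and $p(v)=\Pr_\mu[v\in D]$. For $a,b\in\{0,1\}$ we have $2^{a-b}\le1+a-b/2$. So removing a head $u$ multiplies $\Phi$ by $1-p(u)/2$, and replacing it by a new head $v$ multiplies $\Phi$ by at most $1+p(v)-p(u)/2$.

*Claim. For $t\ge1/m$, at most $k/t$ heads $u$ have $p(u)>4t$.*

Let $V_t=\{v:p(v)\ge t\}$. If $A$ is a set of pairwise incomparable labels and $D$ is a state, then $A\cap D$ is an overlap set. Hence $\sum_{v\in A}p(v)\le k$, and $|A|\le k/t$ whenever $A\subseteq V_t$. By Dilworth's theorem, $V_t$ has a partition into at most $k/t$ chains. Let $M^*$ be its matching.

Take a head $u\in R$ with $p(u)>4t$. As $M$ misses $u''$, the component of $u''$ in $M\cup M^*$ is an alternating path starting at $u''$, possibly of length zero.

- If the path ends on the left, switching $M$ along it gives the head set $R\setminus\{u\}$.
- If it ends at $v''$ with $v\notin V_t$, switching gives the head set $(R\setminus\{u\})\cup\{v\}$.

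In both cases $\Phi$ is multiplied by less than $1-t$, so a move exists, a contradiction. The path therefore ends at a vertex $v''$ missed by $M^*$ with $v\in V_t$, that is, at a head of the partition of $V_t$. Different heads $u$ give disjoint paths, because $M$ covers every right vertex of a path except the first. This proves the claim.

Using the claim for $t\ge k/m$ and the bound $|R|\le m$ otherwise,
$$\sum_{u\in R}p(u)=4\int_0^1|\{u\in R:p(u)>4t\}|\,dt\le4\int_0^1\min\{m,k/t\}\,dt=4k\ln\frac{em}k\le3k\ell .$$
The entropy of $\mu$ equals $\log\Phi(R)-\sum_{u\in R}p(u)$, and it is at most $\log|S_G|\le k\ell$. Hence every state satisfies $|D\cap R|\le\log\Phi(R)\le4k\ell$.

For optimality, take $k$ disjoint complete binary trees, each with $j=\lfloor\log(m/k+1)\rfloor$ levels and with exclusive siblings. After densification this is an $(m,k)$-graph. In any partition, the chain of an internal node meets at most one of its two child subtrees. Walk down each tree, always entering a subtree that the chain of the current node avoids. The $k$ paths form a state that meets $kj=\Theta(k\ell)$ chains. ∎

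Call a partition *good* if every state meets at most $h=5k\ell$ chains. The next two proofs work with any good partition. The slack is used in Section G.

### D Proofs of Theorem 3 and Corollary 1

Fix a good partition and a total order on the labels.

**Blocks.** A *block* is a nonempty overlap set of size at most $s$. There are at most $(em/s)^s$ blocks. For blocks $A$ and $B$, write $A\lhd B$ if $|A|=s$, all of $A$ precedes all of $B$, and $A\cup B$ is an overlap set.

Every overlap set is uniquely a union of blocks $A_1,\dots,A_q$, $q\ge0$, with $A_i\lhd A_j$ for all $i<j$. Conversely, the union of any such sequence is an overlap set, and so $q\le r$. Write $D_A=\bar\alpha(A)$.

**Ownership.** For a block $A$ and states $X,X'$, let $\mathrm{own}(A;X,X')$ be the set of chains $C$ with
$$|C\cap D_A|>|C\cap X|\quad\text{and}\quad|C\cap D_A|\ge|C\cap X'|.$$
Let $\mathcal P_A$ be the family of all these sets as $X$ and $X'$ vary.

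For each chain meeting $D_A$, put the last label of $C\cap D_A$ into a set $T$. Put its successor on $C$, if there is one, into a set $T^+$. The first inequality says that the last label is not in $X$. The second says that the successor, if present, is not in $X'$. So $\mathrm{own}(A;X,X')$ depends only on $X\cap T$ and $X'\cap T^+$.

Both $T$ and $T^+$ have at most $h$ elements. By Lemma 1 and (4), each intersection takes at most $(eh/k)^k\le(14\ell)^k$ values. Thus $|\mathcal P_A|\le\Lambda$.

**The flat graph.** The labels of $F$ are the pairs $(A,P)$ with $P\in\mathcal P_A$. Two labels $(A,P)$ and $(B,Q)$ with $A\lhd B$ overlap if
$$P\subseteq\mathrm{own}(A;\emptyset,D_B)\quad\text{and}\quad Q\subseteq\mathrm{own}(B;D_A,\emptyset).$$
All other pairs are exclusive. So $F$ has at most $N$ labels and dimension at most $r$.

Define $z_{A,P}$, by induction on $|P|$, through the equations
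$$\sum_{P'\in\mathcal P_A,\ P'\subseteq P}z_{A,P'}=\prod_{C\in P}x^{C\cap D_A}\qquad(P\in\mathcal P_A).\tag{5}$$
The products over all initial segments of chains cost at most $m$ multiplications in total. Each $z_{A,P}$ then costs $O(h+\Lambda)=O(\Lambda)$ operations.

**Correctness.** Fix an overlap set $K$ with blocks $A_1,\dots,A_q$, and put
$$P_i^*=\mathrm{own}\Big(A_i;\ \bigcup_{j<i}D_{A_j},\ \bigcup_{j>i}D_{A_j}\Big).$$
Both unions are states by Lemma 1, so $P_i^*\in\mathcal P_{A_i}$.

A union of initial segments of a chain equals the longest of them. Hence labels $(A_1,P_1),\dots,(A_q,P_q)$ form a state of $F$ exactly when $P_i\subseteq P_i^*$ for every $i$. By (5), the total weight of these states is
$$\prod_{i=1}^q\ \prod_{C\in P_i^*}x^{C\cap D_{A_i}}.$$
A chain that meets $\bar\alpha(K)$ lies in exactly one $P_i^*$, namely for the least $i$ maximizing $|C\cap D_{A_i}|$. For this $i$ we have $C\cap D_{A_i}=C\cap\bar\alpha(K)$. No other chain lies in any $P_i^*$. The product is therefore $x^{\bar\alpha(K)}$. Every state of $F$ arises from exactly one $K$, so summing over $K$ gives $Z_F(z)=Z_G(x)$.

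For Corollary 1, we may assume $n\ge k$ and take $m=n$ and $r=k$. Then $s=1$, $\Lambda=(\log n)^{O(1)}$ and $N=en\Lambda$. ∎

### E Proof of Theorem 4

We use the following result.

**Theorem (Gaspers [15, Theorem 27 and Sec. 2.1]).** *Consider variables with finite domains, and factors with values in a commutative ring. Each factor depends on a set of variables, its scope. The width of a factor is the logarithm of the number of assignments to its scope. Suppose each width is at most $B$ and the widths sum to at most $L$. Then the sum, over all assignments, of the product of the factors can be computed in $2^{O(L/\sqrt{\log(2+L/B)})}$ steps, plus a number linear in the input size. The ring is accessed only through additions and multiplications, starting from $0$, $\pm1$ and values of factors.*

In particular, the computation is a circuit in the values of the factors.

Put $\lambda=\ell+\log\log2k$. Summing over all states costs $2^{O(k\ell)}$. This suffices if $k$ is bounded by a constant or if $\ell^3\ge\sqrt{\log2k}$. So assume that $k$ is large and $\ell<(\log2k)^{1/6}$. Then $m=k^{1+o(1)}$, uniformly as $k\to\infty$. Fix a good partition.

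**Step 1: few edges.** Let $\Delta=\lceil(m/k)\log k\rceil$, so that $\Delta=k^{o(1)}$ and $\log\Delta=O(\lambda)$. Apply (2) recursively whenever some label is incident with at least $2\Delta$ edges. Both branches delete a label, and one of them, which we mark, deletes at least $\Delta$ labels.

A path in the recursion has at most $m$ steps, of which at most $m/\Delta$ are marked. The positions of the marked steps determine the path. So the number of terminal graphs is at most
$$(e\Delta)^{m/\Delta}=2^{O(k\lambda/\log k)}.$$
It remains to treat one terminal graph $G[U]$. Its degrees are below $2\Delta$, so its edge set $E$ has size at most $m\Delta$.

**Step 2: few candidates.** List $U$ chain by chain. By Lemma 1, every state of $G[U]$ is a union of at most $h$ intervals of this list. Cut the list into $g=\lceil k^{1/3}\rceil$ consecutive groups $U_1,\dots,U_g$, each of size at most $\lceil m/g\rceil$.

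For $Y\subseteq U$, let $\iota_a(Y)$ be the number of maximal intervals of $Y\cap U_a$. The family
$$\mathcal Y=\Big\{Y\subseteq U:\sum_a\iota_a(Y)\le h+g\Big\}$$
contains every state of $G[U]$. A member of $\mathcal Y$ is determined by the positions at which its indicator changes value, starting from 0. There are at most $2(h+g)\le12k\ell$ such positions. By (4) with $q_0=k$, we get $|\mathcal Y|\le2^H$, where $H=\lceil12k\ell^2\rceil$.

**Step 3: cancelling illegal candidates.** Let $J=\lceil\log(m\Delta/k)\rceil=O(\lambda)$ and $t=7H$. Put $E_0=E$. For $j<J$, obtain $E_{j+1}$ by keeping each edge of $E_j$ independently with probability $1/2$. Put $E_{J+1}=\emptyset$. We need the following property.

> $(\ast)$ For all $Y\in\mathcal Y$ and $0\le j\le J$: if $Y$ violates no edge of $E_{j+1}$, then it violates at most $t$ edges of $E_j$.

For fixed $Y$ and $j<J$, conditioning on $E_j$ shows that the failure probability is at most $2^{-t}$. For $j=J$, failure requires $|E_J|>t$. Since $\mathbb E\,2^{|E_J|}=(1+2^{-J})^{|E|}\le e^k$, this has probability at most $e^k2^{-t}$. So $(\ast)$ fails with probability at most
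$$(J2^H+e^k)2^{-t}\le2^{-5H}.$$

Fix sets satisfying $(\ast)$. Let $E_j(Y)$ be the set of edges of $E_j$ that $Y$ violates. For every $Y\in\mathcal Y$,
$$[Y\text{ is a state}]=\prod_{j=0}^J\ \sum_{\Pi\subseteq E_j(Y),\ |\Pi|\le t}(-1)^{|\Pi|}.$$
Indeed, for a state every factor is 1. Otherwise take the largest $j$ with $E_j(Y)\ne\emptyset$. By $(\ast)$, that factor is the full alternating sum over the subsets of $E_j(Y)$, which is 0. Consequently,
$$Z_{G[U]}=\sum_{\substack{\Pi_0,\dots,\Pi_J\\ \Pi_j\subseteq E_j,\ |\Pi_j|\le t}}(-1)^{\sum_j|\Pi_j|}\sum_{Y\in\mathcal Y}x^Y\,\Big[Y\text{ violates every edge of }\textstyle\bigcup_j\Pi_j\Big].\tag{6}$$

**Step 4: a sparse sum.** For $a\le b$, let $\Pi_{j,ab}$ be the part of $\Pi_j$ joining $U_a$ to $U_b$. The *profile* of a term of (6) consists of all the numbers $|\Pi_{j,ab}|$ and $\iota_a(Y)$. The number of profiles is at most
$$(t+1)^{(J+1)g^2+g}=2^{k^{2/3+o(1)}}.$$
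The sign, the conditions $|\Pi_j|\le t$, and membership in $\mathcal Y$ depend only on the profile.

Fix a profile that occurs. Regard $\Pi_{j,ab}$ as a variable ranging over the sets of the prescribed size that consist of edges of $E_j$ joining $U_a$ to $U_b$. An edge is violated exactly when each of its two ends takes one specified value. So the sum over $Y$ is a product of $g$ factors. Factor $a$ is the sum of $x^{Y_a}$ over the sets $Y_a\subseteq U_a$ that

- have the prescribed number of intervals, and
- give the specified value to every end in $U_a$ of a chosen edge.

Its scope consists of the variables whose index pair contains $a$.

At most $2\Delta\lceil m/g\rceil$ edges touch $U_a$. So each width is at most $2(J+1)\Delta\lceil m/g\rceil\le k^{3/4}=:B$. Since also $|U_a|\le k^{3/4}$, all factors can be tabulated with $2^{O(k^{3/4})}$ operations.

For fixed $j$, the joint assignments to the variables $\Pi_{j,ab}$ give distinct subsets of $E$ of size at most $t$. By (4) there are at most $(em\Delta/k)^t$ of them. Each variable lies in at most two scopes, so the widths sum to at most
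$$L:=2(J+1)\,t\log(em\Delta/k)=O(k\ell^2\lambda^2).$$
As $L/B\ge k^{1/4}$, the theorem of Gaspers gives a circuit of size $2^{O(\tau(m,k))}$ for this profile. The cost of tabulation and the numbers of profiles and of terminal graphs are also $2^{O(\tau(m,k))}$. ∎

### F Proofs of Theorem 5 and Corollary 2

The first term is that of [11, Theorem 4]. For the other two, put $m=6(d+1)$ and apply Theorem 1. By Section 3.2, it suffices to bound the circuit size of one piece, plus an overhead of $O(m)$.

**Second term.** Each piece is an $(m,k)$-graph, and $\tau(m,k)=O(\tau(d+1,k))$. So Theorem 4 gives the bound. The overhead is absorbed because $\log m\le\ell+\log k=O(\tau(m,k))$.

**Third term.** If $k=1$, then $d=0$, all pieces are empty, and the cost is $O(n)$.

Let $k\ge2$. Every label of $O_i$ overlaps $v_i$, so each piece is an $(m,k-1)$-graph. Apply Theorem 3 with $r=3$, and put $s=\lceil(k-1)/3\rceil$ and $\rho=(d+1)/k\ge1$. Using $k\le4s$, $k\le2(k-1)$ and $k-1\le3s$, we get
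$$m\le N\le\Big(24e\rho\,\big(14\log(12e\rho)\big)^6\Big)^s.$$
The weights $z$, and the states of $F$ of size at most 2, cost $O(N^2)$ operations.

For the states of size 3, order the labels of $F$. Let $W_{uv}=z_v$ if $u<v$ and $u,v$ overlap, and let $W_{uv}=0$ otherwise. These states contribute $\sum z_u(W^2)_{uv}$, summed over the overlapping pairs $u<v$. Matrices of order $N$ can be multiplied with $O(N^{2.3715})$ operations [1]. Finally, $N^{2.3715}\le(c\rho)^{2.372s}$ for a large absolute constant $c$. This proves Theorem 5.

**Corollary 2.** Here let $\ell=\log(e(d+1)/k)$.

(a) If $k\le\sqrt d$, then $\tau(d+1,k)=O(\sqrt d\log^4d)$. Otherwise $\log2k=\Theta(\log d)$. As $k\ell^4=O(d)$, we get $\tau(d+1,k)=O(d(\log\log d)^2/\sqrt{\log d})$. This bound increases with $d$, and $d\le\Omega_G$. For $d<4$ the cost is $O(n)$.

(b) Here $\ell+\log\log2k=O((\log k)^{1/9})$, so $\tau(d+1,k)=O(k(\log k)^{4/9-1/2})$.

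(c) The factor $(c/k)^{2.372\lceil(k-1)/3\rceil}$ is bounded over all $k$. ∎

### G Proof of Proposition 1

Densification and the order of Theorem 1 take polynomial time. Given a good partition, the constructions of Sections D–F take time within a polynomial factor of their size bounds. In particular, $\mathcal P_A$ is found by listing the states of $G[T]$ and $G[T^+]$.

To find good partitions, insert the labels of a piece one at a time, keeping its parameters $(m,k)$ fixed. Suppose every state of the current graph meets at most $4k\ell$ chains. Add the next label as a singleton chain. By Lemma 1, every state of the larger graph meets at most $4k\ell+1\le5k\ell$ chains. The partition is therefore good, and we can build a circuit for the larger graph.

Now run the local search of Section C on the larger graph, which restores the bound $4k\ell$. It makes at most $m^2$ moves, each chosen among $O(m^2)$ candidates. Whether a candidate is the head set of a partition is a bipartite matching problem. Its potential is the partition function at weight 2 on the heads and weight 1 elsewhere, which the circuit just built evaluates. The potential is at most $4^m$, so we may compute modulo $2^{2m+1}$, performing any matrix product on integer representatives.

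The only random choices are the sets $E_j$ of Section E. If $2^H\le n$, we test $(\ast)$ by running through $\mathcal Y$, and redraw on failure. Suppose instead that $2^H>n$. There are $n$ pieces, at most $m\le2^H$ circuits per piece, and at most $2^H$ terminal graphs per circuit. The probability of any failure is therefore at most $n2^{2H}2^{-5H}\le1/n^2$. ∎
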